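\documentclass{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{The Computational Threshold of Matrix Sensing at Every Fixed Rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which restricted isometry conditions allow stable recovery of a matrix of fixed rank in polynomial time, assuming the planted clique conjecture. For every rank $r\ge1$ and every such condition, we show that either 1) a single algorithm recovers the matrix to any fixed accuracy, or 2) an arbitrarily small relaxation of the condition makes recovery as hard as planted clique, under arbitrarily small constant noise. In particular, the usual isometry constant has a sharp computational threshold, and rank-one sensing is already hard for $\delta_2>0.7446$. For the ratio of the upper constant at rank $m$ to the lower constant at rank $m+r$, the threshold is exactly $1+4m/r$. Below this value, every local minimum of a sufficiently wide factorized objective with weight decay is accurate. Above it, no efficient algorithm can even correlate with the solution.
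\end{abstract}

\section{Introduction}

Low rank matrices are usually estimated by local search on a factorized objective. \citet{gjz} explained why this works through one property shared by several problems: the Hessian of the loss nearly preserves the norm of low rank matrices. The model case is matrix sensing, where a matrix $X^\star$ of rank $r$ must be recovered from
\[
b=\cA(X^\star)+\text{noise},\qquad
(1-\delta)\|X\|_F^2\le\|\cA(X)\|^2\le(1+\delta)\|X\|_F^2\quad\text{for }\rank X\le 2r .
\]

Much later work asked how large $\delta$ may be. The factorized objective of width $r$ has no spurious local minima for $\delta<1/2$ \citep{zhang21,mz}. Nuclear norm minimization succeeds for $\delta<1/\sqrt2$ \citep{cz}. Exhaustive search succeeds, with error proportional to the noise, for every $\delta<1$. The first two constants are sharp, but each is the limit of one method. A new regularizer, a lifting or a stronger relaxation might go further. This leaves a basic question: {\bf How much norm preservation does efficient recovery need?} We answer it for every fixed rank.

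\begin{theorem}[informal]
Assume the planted clique conjecture and fix the rank. One algorithm is optimal for all restricted isometry conditions at once. If it fails to give stable recovery under some condition, then so does every polynomial time algorithm under any slight relaxation of that condition.
\end{theorem}

Both directions go through a finite object that we call a \emph{template}. A template describes a sensing problem whose solution involves one hidden direction in a large space. The algorithm searches for a Gaussian distribution that agrees with the true factors on a short list of quadratic tests. If the mean of such a distribution is inaccurate, its samples behave like decoys for the truth, and they define a template.

In the other direction, we turn every template into a hard instance. The difficulty is that a least squares loss is convex. The reduction must hide a direction on which a positive semidefinite form nearly \emph{vanishes}, whereas a planted clique naturally gives a weak signal inside indefinite noise. We use a hierarchy of tensor powers of the clique in which higher powers predict lower ones, and take the prediction errors as measurements.

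For a classical form of the isometry condition the threshold has a closed form, and a benign landscape reaches it.

\begin{theorem}[informal]
Let $m\ge r$, and let $\kappa$ be the upper isometry constant at rank $m$ divided by the lower constant at rank $m+r$. If $\kappa<1+4m/r$, then all local minima of a sufficiently wide factorized objective with weight decay are close to $X^\star$. If $\kappa>1+4m/r$, then finding any matrix correlated with $X^\star$ is as hard as planted clique.
\end{theorem}

Our hardness results allow the noise to be any positive constant, however small. They do not cover exactly noiseless measurements.

\subsection{Related Works}

Restricted isometry for matrices was introduced by \citet{rfp}, and landscape guarantees under it were proved by \citet{bns} and \citet{gjz}. The sharp constants for convex and factorized methods are in \citep{cz,zhang21,mz,zhang26}. The counterexamples in these papers defeat particular estimators. We know of no earlier hardness result for sensing under restricted isometry at a fixed rank.

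More is known for sparse vectors. \citet{kkmr} and \citet{bdt} derive hardness of sparse regression from a sparse PCA problem with a near-critical negative spike, whose hardness they support by low-degree bounds. Our explicit example in Section~\ref{sec:templates} is a rank-one analogue of their idea. \citet{gvv} reduce lattice problems to sparse regression. \citet{lmw} show, under the Small-Set Expansion Hypothesis, that sparse least squares needs sparsity almost linear in the condition number. Hardness for vectors does not carry over to fixed rank, since a vector of fixed sparsity can be found by enumeration. Planted clique and its variants have also been used for sparse PCA \citep{br,bb} and for the different problem of \emph{certifying} restricted isometry \citep{kz}.

Turning the failure of one algorithm into hardness for all algorithms is the strategy of \citet{rag}. Our search uses matrix multiplicative weights \citep{ak} to fool quadratic tests, as in \citet{lrs}. It is related to the reweighting method of \citet{bks}. Our reduction builds on the parity tensors of \citet{fk} and \citet{bv}. We bound them using graph matrices \citep{amp,blnv} and a symmetrization in the style of Kikuchi matrices \citep{wam}. The landscape argument follows the approach of \citet{bmp} and \citet{mcrae}, and uses the sparse representation idea of \citet{cz}.

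\paragraph{Organization} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:templates} defines templates. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} gives the reduction. The appendices contain a random tensor estimate and the calculations for the explicit threshold.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A \emph{form} is a positive semidefinite quadratic form. For a form $q$ on $\R^p$ and vectors $x_1,\dots,x_p$ in a Euclidean space, $q^{1/2}(x_1,\dots,x_p)$ means $(q^{1/2}\otimes I)x$. Its squared norm is $\sum_{s,t}q_{st}\la x_s,x_t\ra$.

The rank, the isometry constants and the accuracy are constants, and the exponent of a running time may depend on them. All our constructions tolerate rounding to polynomially many bits, so we describe them over the reals.

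\subsection{Hardness Assumption}

We use the standard planted clique conjecture; see \citep{aks,bhkkmp}.

\begin{conjecture}\label{conj:pc}
Fix $\gamma\in(0,1/2)$. No randomized polynomial time algorithm distinguishes, with advantage $1/2$ for all large $n$, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\gamma}\rceil$ random vertices.
\end{conjecture}

\section{Matrix Sensing and Our Results}\label{sec:results}

\subsection{General Isometry Conditions}

\begin{definition}
Fix $r\ge1$. A \emph{profile} $\cP$ is a list of positive numbers $(\mu_j,L_j)_{j\le J}$ with $J\ge2r$. A form $Q$ on matrices \emph{satisfies} $\cP$ if
\[
\mu_j\|X\|_F^2\le Q(X)\le L_j\|X\|_F^2\qquad\text{whenever }\rank X\le j\le J.
\]
An \emph{instance of $\cP$ with noise $\eta$} is a pair $(\cA,b)$, in any dimensions, such that $\|\cA(\cdot)\|^2$ satisfies $\cP$ and $\|\cA(X^\star)-b\|\le\eta$ for an unknown $X^\star$ with $\rank X^\star\le r$ and $\|X^\star\|_F\le1$. For small $\xi>0$, the relaxed profile $\cP^\xi$ has constants $(\mu_j-\xi,L_j+\xi)$.
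\end{definition}

Errors are measured in Frobenius norm. Least squares over matrices of rank at most $r$ always has error at most $2\eta/\sqrt{\mu_{2r}}$, so the only obstacle to recovery is computational.

\begin{definition}
A profile $\cP$ is \emph{solvable} if, for every $\epsilon>0$, there are $\eta>0$ and a polynomial time algorithm with error at most $\epsilon$ on all instances of $\cP$ with noise $\eta$.

It is \emph{hard} if there is $\epsilon>0$ such that the following holds for all $\xi,\eta>0$. A randomized polynomial time algorithm that has error at most $\epsilon$ with probability $2/3$, on all instances of $\cP^\xi$ with noise $\eta$, would refute Conjecture~\ref{conj:pc}.
\end{definition}

\begin{theorem}[Main]\label{thm:main}
For every rank $r$ and profile $\cP$:
\begin{enumerate}
\item If no template (Definition~\ref{def:template}) fits $\cP$, then $\cP$ is solvable by the deterministic algorithm of Section~\ref{sec:alg}.
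\item If some template fits $\cP$, then $\cP$ is hard.
\end{enumerate}
For a rational profile, it is decidable which case holds.
\end{theorem}

The usual condition $\delta_{2r}\le\delta$ is the profile with $J=2r$, $\mu_j=1-\delta$ and $L_j=1+\delta$.

\begin{corollary}\label{cor:rip}
Assume Conjecture~\ref{conj:pc}. For each $r\ge1$ there is a computable algebraic number $\delta^\star(r)$ such that the condition $\delta_{2r}\le\delta$ is solvable for $\delta<\delta^\star(r)$ and is not solvable for $\delta>\delta^\star(r)$. Moreover,
\[
0.7071\ldots=\frac1{\sqrt2}\le\delta^\star(r)\le\frac{7+4\sqrt2}{17}=0.7445\ldots
\]
\end{corollary}

\subsection{An Explicit Threshold}

The conditions of \citet{crt} and \citet{brt} compare an upper constant at order $m$ with a lower constant at order $m+r$. After scaling, such a condition reads
\begin{equation}\label{eq:two}
\|\cA(X)\|^2\ge\|X\|_F^2\ \ (\rank X\le m+r),\qquad
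\|\cA(X)\|^2\le\kappa\|X\|_F^2\ \ (\rank X\le m).
\end{equation}
Consider the factorized objective with weight decay, where $U$ and $V$ have $p$ columns:
\[
f(U,V)=\tfrac12\|\cA(UV^\top)-b\|^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).
\]

\begin{theorem}\label{thm:explicit}
Fix $m\ge r\ge1$ and $\kappa\ge1$, and consider instances satisfying \eqref{eq:two} with noise $\eta$.
\begin{enumerate}
\item Suppose $\kappa<1+4m/r$. There is $C=C(r,m,\kappa)$ such that, if $0<\lambda\le1$, $\lambda\ge\eta$ and $p\ge C/\lambda$, then every point with $\nabla f=0$ and $\nabla^2f\succeq0$ satisfies $\|UV^\top-X^\star\|_F\le C\lambda$.
\item Suppose $\kappa>1+4m/r$, and fix any $\eta,\epsilon>0$. Under Conjecture~\ref{conj:pc}, no randomized polynomial time algorithm finds, with probability $2/3$ on every instance with $\|X^\star\|_F=1$, a matrix $\hat X$ with $\|\hat X\|_F=1$ and $\la\hat X,X^\star\ra\ge\epsilon$.
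\end{enumerate}
Part 2 also holds under the condition $\delta_{2r}\le\delta$, for any $\delta>(7+4\sqrt2)/17$.
\end{theorem}

For example, the threshold is $\kappa=5$ when $r=m=1$. Beyond it, no regularizer or lifting of polynomial size can give a landscape that is both efficiently optimizable and stable under constant noise.

\section{Framework: Templates}\label{sec:templates}

Choose integers $p_0,p_1,p_0',p_1'$ between $0$ and $r$. We consider block matrices $X=(X_{ac})_{0\le a,c\le N}$. Block row $0$ has height $p_0$ and the other block rows have height $p_1$. Block columns have widths $p_0'$ and $p_1'$ in the same way. For a unit vector $z\in\R^N$ and $a,c\ge1$, put
\[
X_{zz}=\sum_{a,c\ge1}z_az_cX_{ac},\qquad X^\perp_{ac}=X_{ac}-z_az_cX_{zz}.
\]

\begin{definition}\label{def:template}
A \emph{template} consists of such block sizes, a matrix $M=(M_{ac})_{a,c\in\{0,1\}}$, and three forms $q_0,q_1,q_2$. We require
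\[
\rank M\le r,\quad\|M\|_F\le1,\quad (M_{10},M_{01},M_{11})\ne0,\quad q_1(M_{10},M_{01},M_{11})=0.
\]
The template \emph{fits} $\cP$ if, for every $N$ and $z$, the following form satisfies $\cP$:
\begin{equation}\label{eq:Qz}
Q_z(X)=q_0\Big(X_{00},\sum_{a\ge1}X_{aa}\Big)+\sum_{a\ge1}q_1(X_{a0},X_{0a},z_aX_{zz})+\sum_{a,c\ge1}q_2(X^\perp_{ac},X^\perp_{ca}).
\end{equation}
\end{definition}

The intended solution $X_z^\star$ has blocks $M_{00}$, $z_aM_{10}$, $z_cM_{01}$ and $z_az_cM_{11}$. It has the same rank and norm as $M$. The last two terms of \eqref{eq:Qz} vanish on it, and the first does not depend on $z$.

An orthogonal change of basis in $\R^N$ preserves ranks and norms and carries $Q_z$ to $Q_{e_1}$. Also, the rows and columns of a matrix of rank at most $J$ involve at most $2Jr$ directions of $\R^N$. It therefore suffices to check $z=e_1$ and $N=2Jr+1$. So the existence of a fitting template is a first order statement over the reals. By the Tarski--Seidenberg theorem it is decidable, and the set of profiles for which it holds is semialgebraic over $\mathbb Q$.

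\paragraph{An example} Take $p_0=p_0'=0$, $p_1=p_1'=r$ and $M_{11}=I/\sqrt r$. For $u,v>0$, take
\[
q_0(Y)=\tfrac vr(\tr Y)^2,\qquad q_1(Y)=u\big(\|Y\|_F^2-\tfrac1r(\tr Y)^2\big),\qquad q_2(Y,Y')=u\|Y\|_F^2,
\]
where empty arguments are omitted. Then
\begin{equation}\label{eq:example}
Q_z(X)=u\big(\|X\|_F^2-\la X,X_z^\star\ra^2\big)+\tfrac vr(\tr X)^2 .
\end{equation}
Appendix~\ref{app:explicit} shows that this template gives our explicit hardness constants.

\section{The Algorithm}\label{sec:alg}

Write $X^\star=U^\star V^{\star\top}$ with balanced factors of width $r$. View $\theta^\star=(U^\star,V^\star)$ as a vector in $\R^D$. Then $1+\|\theta^\star\|^2\le R:=1+2\sqrt r$.

A \emph{model} is a mean $\theta_0=(U_0,V_0)$ and a covariance $\Sigma$ with $\|\theta_0\|^2+\tr\Sigma\le2R$. Let $g=(S,T)$ and $g'=(S',T')$ denote deviations from the mean. Under $\E$ they are independent with law $N(0,\Sigma)$. For $r\times r$ matrices $Y,Y',Y''$, define
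\begin{align*}
\pi(Y,Y')&=\cA\big(U_0YV_0^\top+\E[SY'T^\top]\big),\\
\ell_g(Y,Y')&=\cA\big(SYV_0^\top+U_0Y'T^\top\big),\\
\psi_g(Y,Y',Y'')&=\ell_g(Y,Y')+\cA\big(SY''T^\top-\E[SY''T^\top]\big),\\
\chi_{g,g'}(Y,Y')&=\cA\big(SYT'^\top+S'Y'T^\top\big).
\end{align*}
The \emph{tests} of the model are the following polynomials in $g$. Each dot ranges over a standard basis of the relevant argument space.
\begin{itemize}
\item[(T1)] $\la w,g\ra$ and $\la w,g\ra^2$, where $w$ is a top unit eigenvector of $\Sigma$.
\item[(T2)] The entries of $U_0^\top S$, $S^\top S$, $V_0^\top T$ and $T^\top T$.
\item[(T3)] $\la\pi(\cdot),\psi_g(\cdot)\ra$, $\la b,\psi_g(\cdot)\ra$ and $\la\ell_g(\cdot),\ell_g(\cdot)\ra$.
\item[(T4)] $\E_{g'}\la\ell_{g'}(\cdot),\chi_{g,g'}(\cdot)\ra$ and $\E_{g'}\la\chi_{g,g'}(\cdot),\chi_{g,g'}(\cdot)\ra$.
\end{itemize}
There are $O(r^4)$ tests. Each has degree at most two and can be computed from the model and the input. Put $g^\star=\theta^\star-\theta_0$. The model is \emph{$\tau$-calibrated} if $|t(g^\star)-\E t(g)|\le\tau$ for every test $t$.

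The algorithm lists models as in the next lemma, and outputs the matrix $U_0V_0^\top$ with the smallest residual $\|\cA(U_0V_0^\top)-b\|$.

\begin{lemma}\label{lem:list}
Fix $\cP$ and $\tau\in(0,1]$. Given an instance with noise at most $1$, one can compute in polynomial time a list of models that contains a $\tau$-calibrated one.
\end{lemma}

\begin{proof}
Let $\rho^\star=(1,\theta^\star)(1,\theta^\star)^\top/(1+\|\theta^\star\|^2)$, so that $\rho^\star_{00}\ge1/R$. We explore a tree of symmetric matrices $H$ of order $D+1$, starting at $H=0$. At each node let $\rho=e^H/\tr e^H$. A child has the form $H+(\Delta/2)A$, where $\|A\|\le1$ and $\Delta$ is a constant chosen below.

If $\rho_{00}<1/(2R)$, the only child uses $A=e_0e_0^\top$. Otherwise $\rho/\rho_{00}$ is the second moment matrix of $(1,\theta_0+g)$ for a model, which we add to the list. For each test $t$, let $A_t$ be the symmetric matrix with
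\[
(1,\theta)^\top A_t(1,\theta)=t(\theta-\theta_0)-\E t(g).
\]
Then $\la A_t,\rho\ra=0$. We have $\|\cA(SYT^\top)\|\le\sqrt{L_1}\|S\|_F\|Y\|\|T\|_F$, so every test is bounded by a constant times $1+\|g\|^2$. Hence $\|A_t\|\le C$ for some $C=C(r,\cP)\ge1$. The children use $A=\pm A_t/C$, for all tests $t$.

Set $\Delta=\tau/(2CR)$. Unless a node gives a calibrated model, it has a child with $\la A,\rho^\star-\rho\ra\ge\Delta$. The Golden--Thompson inequality gives
\[
\log\tr e^{H+(\Delta/2)A}\le\log\tr e^H+(\Delta/2)\la A,\rho\ra+\Delta^2/4 .
\]
So the potential $\log\tr e^H-\la H,\rho^\star\ra$ drops by at least $\Delta^2/4$ at this child. The potential is nonnegative and starts at $\log(D+1)$. A calibrated model therefore appears within depth $4\Delta^{-2}\log(D+1)$. The tree has constant degree, so it has polynomially many nodes up to that depth.
\end{proof}

\begin{lemma}\label{lem:limit}
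Suppose there are $\epsilon>0$ and a sequence $\tau_i\to0$ with the following property. For each $i$, some instance of $\cP$ with noise $\tau_i$ has a $\tau_i$-calibrated model with $\|U_0V_0^\top-X^\star\|_F\ge\epsilon$. Then a template fits $\cP$.
\end{lemma}

\begin{proof}
The following objects are bounded and have fixed dimension, so we may pass to a subsequence along which they converge:
\begin{gather*}
U_0^\top U_0\to G_0,\quad \E S^\top S\to G_1,\quad V_0^\top V_0\to G_0',\quad \E T^\top T\to G_1',\\
\|\pi(\cdot)\|^2\to q_0,\qquad\|\psi_{g^\star}(\cdot)\|^2\to q_1,\qquad\tfrac12\E\|\chi_{g,g'}(\cdot)\|^2\to q_2 .
\end{gather*}
By (T1), $\|\Sigma\|\le\tau_i+\tau_i^2\to0$. By (T3), $q_1(Y,Y',0)=\lim\E\|\ell_g(Y,Y')\|^2$.

We have $\cA(X^\star)=\pi(I,I)+\psi^\star$ with $\psi^\star=\psi_{g^\star}(I,I,I)$. Hence $\|\psi^\star\|^2=\la b-\pi(I,I),\psi^\star\ra+o(1)$, which tends to zero by (T3). Thus
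\begin{equation}\label{eq:null}
q_1(I,I,I)=0.
\end{equation}

Fix $N$. Let $g_1=g^\star$, and let $g_2,\dots,g_N$ be independent samples from $N(0,\Sigma)$. Write $g_a=(S_a,T_a)$ and set
\[
\mathbf U=[U_0,S_1,\dots,S_N],\qquad\mathbf V=[V_0,T_1,\dots,T_N].
\]
Let $Y=(Y_{ac})_{0\le a,c\le N}$ be a fixed matrix with $r\times r$ blocks. The rank of $\mathbf UY\mathbf V^\top$ is at most $\rank Y$, so the inequalities of $\cP$ apply to it. We take expectations and limits in these inequalities.

\emph{The norm.} Each random entry of $\mathbf U^\top\mathbf U$ has variance $O(\|\Sigma\|)$. Together with (T2), this shows that $\mathbf U^\top\mathbf U\to\mathbf G=\diag(G_0,G_1,\dots,G_1)$ in $L^2$. Similarly $\mathbf V^\top\mathbf V\to\mathbf G'$. Therefore
\[
\E\|\mathbf UY\mathbf V^\top\|_F^2\to\|Y\|_G^2:=\tr(Y^\top\mathbf GY\mathbf G').
\]

\emph{The measurements.} The vector $\cA(\mathbf UY\mathbf V^\top)$ is the sum of the following terms. They lie in mutually orthogonal Hermite components of $(g_2,\dots,g_N)$.
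\begin{itemize}
\item The constant term is $\pi(Y_{00},\sum_{a\ge1}Y_{aa})+\psi_{g^\star}(Y_{10},Y_{01},Y_{11})$. By (T3), its squared norm tends to $q_0(Y_{00},\sum_{a\ge1}Y_{aa})+q_1(Y_{10},Y_{01},Y_{11})$.
\item For $a\ge2$, the term linear in $g_a$ is $\ell_{g_a}(Y_{a0},Y_{0a})+\chi_{g^\star,g_a}(Y_{1a},Y_{a1})$. By (T4), its mean square tends to $q_1(Y_{a0},Y_{0a},0)+2q_2(Y_{1a},Y_{a1})$.
\item For $2\le a<c$, the term $\chi_{g_a,g_c}(Y_{ac},Y_{ca})$ contributes $2q_2(Y_{ac},Y_{ca})$.
\item For $a\ge2$, the centered term $\cA(S_aY_{aa}T_a^\top-\E[SY_{aa}T^\top])$ contributes $q_2(Y_{aa},Y_{aa})$. This uses the Gaussian identity $\operatorname{Var}(g^\top Ag)=\frac12\E(2g^\top Ag')^2$ for symmetric $A$.
\end{itemize}
Since $q_2(Y,Y')=q_2(Y',Y)$, the total is $Q_{e_1}(Y)$ as defined in \eqref{eq:Qz}. Hence
\begin{equation}\label{eq:limitrip}
\mu_j\|Y\|_G^2\le Q_{e_1}(Y)\le L_j\|Y\|_G^2\qquad(\rank Y\le j\le J).
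\end{equation}

\emph{Change of coordinates.} Write $G_a=P_a^\top P_a$, where $P_a$ has full row rank $p_a$ and right inverse $P_a^+$. Do the same for $G'_a$, and let $\mathbf P,\mathbf P'$ be the block diagonal versions. Substitute $Y=\mathbf P^+X(\mathbf P'^{+})^\top$ in the three forms. This preserves rank and gives $\|Y\|_G=\|X\|_F$. By \eqref{eq:limitrip}, the new form $Q_{e_1}$ satisfies $\cP$.

Set $M_{ac}=P_aP_c'^\top$ for $a,c\in\{0,1\}$, so that $\rank M\le r$. Take $N=1$ and let $Y^\star$ have all four blocks equal to $I$. Then $\mathbf UY^\star\mathbf V^\top=X^\star$. The norm computation gives $\|M\|_F\le1$ and
\[
\|(M_{10},M_{01},M_{11})\|_F=\lim\|X^\star-U_0V_0^\top\|_F\ge\epsilon .
\]
Finally, let $\Pi=\mathbf P^+\mathbf P$ and $\Pi'=\mathbf P'^+\mathbf P'$. The substitution sends $M$ to $\Pi Y^\star\Pi'^\top$, which differs from $Y^\star$ by
\[
(I-\Pi)Y^\star+\Pi Y^\star(I-\Pi')^\top .
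\]
This difference is a sum of rank-one matrices with $\|\cdot\|_G=0$. By \eqref{eq:limitrip}, it lies in the kernel of $Q_{e_1}$, and hence in the kernel of its $q_1$ term. So \eqref{eq:null} gives $q_1(M_{10},M_{01},M_{11})=0$ in the new coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Fix $\epsilon'>0$. If no template fits, then by Lemma~\ref{lem:limit} there is $\tau>0$ such that, at noise $\eta\le\tau$, every $\tau$-calibrated model has error at most $\epsilon'$. The list of Lemma~\ref{lem:list} thus contains a candidate with residual at most $\sqrt{L_{2r}}\,\epsilon'+\eta$. All candidates have rank at most $r$, so the output has error at most $(\sqrt{L_{2r}}\,\epsilon'+2\eta)/\sqrt{\mu_{2r}}$. Take $\epsilon'$ and then $\eta$ small enough.
\end{proof}

\section{Reduction from Planted Clique}\label{sec:hard}

The form \eqref{eq:Qz} uses $z$ in only two ways. For $X\in\R^{N\times N}$, it needs the matrix $X^\perp=X-(z^\top Xz)zz^\top$ and the vector $(z^\top Xz)z$. We show that both can be simulated on low rank matrices without knowing $z$.

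\begin{theorem}\label{thm:hidden}
For every $\xi>0$ there are $\gamma>0$ and a polynomial time procedure that turns a graph into linear maps $\cL:\R^{N\times N}\to\R^{N\times N}$ and $\cR:\R^{N\times N}\to\R^N$ with the following properties. Under the planted distribution of Conjecture~\ref{conj:pc}, there is a unit vector $z$, determined by the clique, such that:
\begin{enumerate}
\item With probability $1-o(1)$, for all $X$ and $X'$,
\[
\big|\la\cL X,\cL X'\ra-\la X^\perp,X'^\perp\ra\big|\le\xi\|X\|_*\|X'\|_*,\qquad
\|\cR X-(z^\top Xz)z\|\le\xi\|X\|_* .
\]
\item Fix $\epsilon>0$. If a polynomial time algorithm outputs, with probability $0.6$, a list of unit vectors containing some $w$ with $|\la w,z\ra|\ge\epsilon$, then Conjecture~\ref{conj:pc} is false.
\end{enumerate}
\end{theorem}

\subsection{Predicting Lower Tensor Powers from Higher Ones}

Divide the vertices into a constant number of parts of size $n$, discarding the remainder. Let $\sigma(v,v')$ be $1$ for an edge and $-1$ for a non-edge.

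Take three disjoint collections of parts, with $a_L$, $a_R$ and $a_O$ members. Let $x$, $y$ and $o$ be tuples that pick one vertex from each part of the respective collection. Define $T(x,y,o)$ as the product of $\sigma(v,v')$ over all pairs of vertices taken from two different tuples. Let $T_0(x,y,o)$ be the indicator that all these vertices lie in the clique. We write $\|\cdot\|_{\rm inj}$ for the maximum of a trilinear form over triples of unit vectors.

\begin{lemma}\label{lem:tensor}
Suppose $|a_L-a_R|+2\le a_O<a_L+a_R$, and put $s=a_L+a_R+a_O$. Condition on a clique with at most $\sqrt n$ vertices in each part. Then
\[
\E\|T-T_0\|_{\rm inj}^2\le n^{s/2-1/8}(\log n)^{O(1)} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:tensor}. If each part has about $k$ clique vertices, then $\|T_0\|_{\rm inj}^2\approx k^s$. So the saving $n^{-1/8}$ lets the clique dominate even when $k$ is polynomially smaller than $\sqrt n$.

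\subsection{Hiding a Direction}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $B$ be a large constant and let $\gamma=1/(200B)$. Give each \emph{level} $j\in[B]$ its own $2B+j$ parts. With probability $1-o(1)$, every part has $(1+o(1))k$ clique vertices, for a known $k=\Theta(n^{1/2-\gamma})$.

Let $z_j$ be the unit vector that is uniform on the tuples of clique vertices at level $j$, and put
\[
z=B^{-1/2}(z_1,\dots,z_B)\in\R^N,\qquad N=\sum_jn^{2B+j}.
\]
A matrix $X\in\R^{N\times N}$ has blocks $X_\alpha$ indexed by $\alpha=(i,i')\in[B]^2$. Put
\[
Z_\alpha=z_iz_{i'}^\top,\qquad t_\alpha=\la Z_\alpha,X_\alpha\ra,\qquad|\alpha|=i+i' .
\]
Then $z^\top Xz=B^{-1}\sum_\alpha t_\alpha$ and $\|t\|\le\|X\|_F$.

\emph{Predictors.} Call $(\beta,\alpha)$ a \emph{link} if $|\beta|<|\alpha|$ and the four levels involved are distinct. For a link, form $T$ with $x$ and $y$ at the two levels of $\alpha$, and with $o$ ranging over the entries of block $\beta$. Define
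\[
\cE_{\beta\alpha}(X)(o)=k^{-s/2}\sum_{x,y}T(x,y,o)X_\alpha(x,y).
\]
Lemma~\ref{lem:tensor} applies with $s\le12B$, and $\gamma s<1/8$. By Markov's inequality and the singular value decomposition of $X_\alpha$, with probability $1-o(1)$,
\begin{equation}\label{eq:predict}
\|\cE_{\beta\alpha}(X)-t_\alpha Z_\beta\|_F=o(1)\|X\|_*\qquad\text{for all }X .
\end{equation}
The lemma also applies when $o$ ranges over a single level $j$, provided $i,i',j$ are distinct. This gives maps $\cE_{j\alpha}$ with $\|\cE_{j\alpha}(X)-t_\alpha z_j\|=o(1)\|X\|_*$.

\emph{The map $\cR$.} Let level $j$ of $\cR X$ be $B^{-3/2}\sum_\alpha\cE_{j\alpha}(X)$. For each $j$, at most $3B$ indices $\alpha$ are missing from this sum. Hence
\[
\|\cR X-(z^\top Xz)z\|\le\big(\sqrt{3/B}+o(1)\big)\|X\|_* .
\]

\emph{The map $\cL$.} Sort the blocks into groups by decreasing $|\alpha|$. Each group has at most $B$ blocks. Let $\Gamma_l$ be the union of the first $l$ groups. Put $h=B^{7/4}$ and
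\[
m_l=\frac{\sum_{\alpha\in\Gamma_l}t_\alpha}{h+|\Gamma_l|},\qquad
W_l=\sum_{\alpha\in\Gamma_l}t_\alpha^2-(h+|\Gamma_l|)m_l^2 .
\]
Define the matrix $C^0$ by $(C^0t)_\beta=m_{l-1}$ for $\beta$ in group $l$. Expanding squares gives
\[
W_l-W_{l-1}=\sum_\beta(t_\beta-m_{l-1})^2-\frac{\big(\sum_\beta(t_\beta-m_{l-1})\big)^2}{h+|\Gamma_l|},
\]
where $\beta$ runs over group $l$. The subtracted term is at most $B/h$ times the first. Summing over $l$, and using $B/h\le h/B^2=B^{-1/4}$, we get
\begin{equation}\label{eq:triangular}
\|(I-C^0)t\|^2=\|t\|^2-B^{-2}\Big(\sum_\alpha t_\alpha\Big)^2+O(B^{-1/4})\|t\|^2 .
\end{equation}
Obtain $C$ from $C^0$ by zeroing the entries that are not links. This changes $O(B^3)$ entries, each by at most $1/h$. So $\|C-C^0\|_F=O(B^{-1/4})$, and \eqref{eq:triangular} holds for $C$ too. Now set
\[
(\cL X)_\beta=X_\beta-\sum_\alpha C_{\beta\alpha}\,\cE_{\beta\alpha}(X).
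\]
By \eqref{eq:predict}, up to an error $o(1)\|X\|_*$, this map acts as $I-C$ on the span of the $Z_\alpha$ and as the identity on its orthogonal complement. Polarizing \eqref{eq:triangular} and taking $B$ large proves property 1.

\emph{Detection.} Suppose $|\la w,z\ra|\ge\epsilon$. Then $|\la w_j,z_j\ra|\ge\epsilon/\sqrt B$ at some level $j$. For a vertex $v$ in the first part of that level, let $\omega_v$ be the norm of the restriction of $w_j$ to tuples containing $v$. Then $\sum_v\omega_v^2\le1$. By Cauchy--Schwarz, the sum of $\omega_v$ over clique vertices is at least $\epsilon'\sqrt k$, where $\epsilon'=\epsilon/(2\sqrt B)$.

Let $K$ contain the $\lceil16k/\epsilon'^2\rceil$ vertices with the largest $\omega_v$. Every other vertex has $\omega_v\le\epsilon'/(4\sqrt k)$, so the clique vertices outside $K$ contribute at most $\epsilon'\sqrt k/2$. Thus $K$ contains at least $\epsilon'^2k/4$ clique vertices.

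In $G(n,1/2)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the sum of $\sigma$ over the pairs inside any set of $O(k)$ vertices is $O(k^{3/2}\sqrt{\log n})$ in absolute value. In the planted case, apply this bound before planting to $K$ and to its intersection with the clique. After planting, the sum inside $K$ is then $\Omega(k^2)$. So we compute $K$ for every listed $w$ and every $j$, and accept if some sum exceeds $k^{7/4}$. This test has advantage at least $0.6-o(1)$.
\end{proof}

\subsection{From Templates to Hard Instances}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix a fitting template, and apply Theorem~\ref{thm:hidden} with a small constant $\xi'$. Given a block matrix $X$, regroup its entries by their position inside the blocks. Then $(X_{a0})_{a\ge1}$ and $(X_{0a})_{a\ge1}$ become tuples of vectors in $\R^N$, denoted $X_{\bullet0}$ and $X_{0\bullet}$. Likewise $(X_{ac})_{a,c\ge1}$ becomes a tuple $X_{\bullet\bullet}$ of $N\times N$ submatrices of $X$. Let $X'_{\bullet\bullet}$ be the tuple of their transposes. Applying $\cL$ and $\cR$ to each member of a tuple, define
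\begin{align*}
\cA(X)&=\Big(q_0^{1/2}\big(X_{00},\textstyle\sum_{a\ge1}X_{aa}\big),\ \ q_1^{1/2}(X_{\bullet0},X_{0\bullet},\cR X_{\bullet\bullet}),\ \ q_2^{1/2}(\cL X_{\bullet\bullet},\cL X'_{\bullet\bullet})\Big),\\
b&=\big(q_0^{1/2}(M_{00},M_{11}),\ 0,\ 0\big).
\end{align*}
Both are computable from the graph.

If $\rank X\le J$, every submatrix of $X$ has nuclear norm at most $\sqrt J\|X\|_F$. Property 1 therefore gives
\[
\big|\|\cA(X)\|^2-Q_z(X)\big|=O(\xi')\|X\|_F^2,\qquad\|\cA(X_z^\star)-b\|^2=O(\xi').
\]
The implied constants depend only on the template and $J$. For small $\xi'$, we obtain an instance of $\cP^\xi$ with noise $\eta$.

Some entry $\zeta$ of $(M_{10},M_{01},M_{11})$ is nonzero. So a known submatrix of $X_z^\star$ equals $\zeta z$, $\zeta z^\top$ or $\zeta zz^\top$. An estimate with error at most $\epsilon=|\zeta|/2$ gives a vector with constant correlation with $z$, or a matrix $W$ with $\|W\|_F\le1$ and $|z^\top Wz|\ge\epsilon''$ for a constant $\epsilon''>0$.

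In the second case, let $w_i$ be orthonormal eigenvectors of $(W+W^\top)/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:round}
\epsilon''^2\le\sum_i\la w_i,z\ra^4\le\max_i\la w_i,z\ra^2 .
\end{equation}
In both cases, property 2 refutes Conjecture~\ref{conj:pc}. We stop the recovery algorithm at its time bound, so the test also runs in polynomial time on graphs without a planted clique.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Let $\delta^\star(r)$ be the infimum of the $\delta$ for which a template fits the condition $\delta_{2r}\le\delta$. By Section~\ref{sec:templates}, this number is algebraic and computable. Theorem~\ref{thm:main} gives the behavior on both sides of it. For $\delta<1/\sqrt2$, nuclear norm minimization subject to $\|\cA(X)-b\|\le\eta$ has error $O(\eta)$ \citep{cz}. This gives the lower bound. The upper bound is proved in Appendix~\ref{app:explicit}.
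\end{proof}

\section{Conclusions}

Assuming planted clique, we have characterized the isometry conditions under which a matrix of fixed rank can be recovered stably in polynomial time. For condition \eqref{eq:two}, a benign landscape exists all the way to the computational threshold.

Three questions remain open. First, we have not evaluated $\delta^\star(r)$ beyond the interval in Corollary~\ref{cor:rip}. Second, our reduction needs a small positive amount of noise, so the exactly noiseless problem is not settled. Third, the running time of the optimal algorithm has a large exponent. It would be interesting to know whether local search on a simple objective can match it for every profile.

\appendix

\section{Proof of the Tensor Estimate}\label{app:tensor}

In this appendix, $\lesssim$ hides powers of $\log n$. We use the matrix Khintchine inequality (see \citealp{tropp}). For independent uniform signs $\varepsilon_i$, fixed matrices $K_i$ with both dimensions at most $d$, and $p\ge1$,
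\begin{equation}\label{eq:nck}
\Big(\E\Big\|\sum_i\varepsilon_iK_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log d}\,\max\Big\{\Big\|\sum_iK_iK_i^\top\Big\|,\Big\|\sum_iK_i^\top K_i\Big\|\Big\}^{1/2}.
\end{equation}

\subsection{Two Matrix Bounds}

The first bound is the standard estimate for graph matrices \citep{amp,blnv}. We include the short proof.

A \emph{shape} is a fixed graph whose nodes are divided into row, column and middle nodes. Node $v$ carries an index with $n_v\le n^{w(v)}$ possible values, where $0\le w(v)\le1$. Each edge carries its own array of independent uniform signs, indexed by the values at its ends. The matrix $F$ of the shape is the product of the edge signs, summed over the middle indices. A \emph{separator} is a set of nodes that meets every path from a row node to a column node.

\begin{lemma}\label{lem:shape}
Let $\varphi$ be the largest total weight outside a separator, plus the total weight of the isolated middle nodes. Then $(\E\|F\|^p)^{1/p}\lesssim n^{\varphi/2}$ for $p=\lceil\log n\rceil$.
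\end{lemma}

\begin{proof}
The maximum in \eqref{eq:nck} compares the horizontal and vertical concatenations of the $K_i$. Apply \eqref{eq:nck} to one edge array at a time. We are left with finitely many deterministic matrices, one for each assignment of the edges to rows or columns.

Let $A$ consist of the row nodes and the ends of the edges assigned to rows. Define $A'$ in the same way for columns. After zero rows and columns are removed, the matrix has rows indexed by values on $A$ and columns indexed by values on $A'$. An entry equals $\prod_{v\notin A\cup A'}n_v$ if the values agree on $A\cap A'$, and is zero otherwise. The norm is therefore
\[
\prod_{v\in A\triangle A'}\sqrt{n_v}\prod_{v\notin A\cup A'}n_v .
\]
The set $A\cap A'$ is a separator, and the nodes outside $A\cup A'$ are the isolated middle nodes.
\end{proof}

Lemma~\ref{lem:shape} alone would only reach cliques of size $\sqrt n$. The saving comes from testing against product vectors. For a matrix $F$ on $H_1\otimes H_2$, let
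\[
h(F)=\max_{\|f\|=\|g\|=1}|\la f\otimes g,F(f\otimes g)\ra| .
\]

\begin{lemma}\label{lem:product}
For $i=1,2$, let $H_i=\R^{n_i}\otimes H_i'$ have dimension $n^{O(1)}$, and let $I_i\subseteq[n_i]$. Let $M$ be a matrix on $H_1\otimes H_2$ with $\|M\|\le1$. Assume that, for each $i$, the block of $M$ with row index $v$ and column index $v'$ in $\R^{n_i}$ has norm at most $n^{-1/2}$, and vanishes unless $v\in I_i$ and $v'\notin I_i$.

Let $D_u$ be at most $n$ independent copies of
\[
(\diag\alpha\otimes D')\otimes(\diag\beta\otimes D''),
\]
where $D',D''$ are random diagonal sign matrices, and $\alpha,\beta$ are uniform sign vectors independent of them and of each other. Then $\E\,h\big(\sum_uD_uMD_u\big)\lesssim n^{3/8}$.
\end{lemma}

\begin{proof}
Put $F_u=D_uMD_u$ and $q=\lceil n^{1/4}\rceil$. On $H_1^{\otimes q}\otimes H_2^{\otimes q}$, let $F_u^{ij}$ act as $F_u$ on the $i$-th copy of $H_1$ and the $j$-th copy of $H_2$. Set $K_u=q^{-2}\sum_{i,j}F_u^{ij}$. Testing against $f^{\otimes q}\otimes g^{\otimes q}$ shows that $h(\sum_uF_u)\le\|\sum_uK_u\|$.

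Flipping $\alpha$ on $I_1$ negates $F_u$, so each $K_u$ has a symmetric distribution. The logarithm of the dimension is $O(q\log n)$. Hence \eqref{eq:nck} gives
\begin{equation}\label{eq:kik}
\E\Big\|\sum_uK_u\Big\|\lesssim\sqrt q\,\Big(\E\Big\|\sum_uK_uK_u^\top\Big\|+\E\Big\|\sum_uK_u^\top K_u\Big\|\Big)^{1/2}.
\end{equation}

The matrix $\sum_uK_uK_u^\top$ is the average over $(i,j,i',j')$ of $\sum_uW_u$, where $W_u=F_u^{ij}(F_u^{i'j'})^\top$. The terms with $(i,j)=(i',j')$ contribute at most $n/q^2\le\sqrt n$. For any other term, the $W_u$ are independent, have norm at most one, and act on at most four tensor factors. Symmetrization and \eqref{eq:nck} give
\[
\E\Big\|\sum_uW_u\Big\|\lesssim n\|\E W_u\|+\sqrt n .
\]

Suppose $j\ne j'$; the case $i\ne i'$ is the same. Condition on all signs except $\beta$, and write
\[
F_u=\sum_{v\in I_2,\ v'\notin I_2}\beta_v\beta_{v'}\,e_ve_{v'}^\top\otimes M_{vv'},\qquad\|M_{vv'}\|\le n^{-1/2}.
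\]
The products $\beta_v\beta_{v'}$ are orthonormal, so
\[
\E_\beta W_u=\sum_{v,v'}(e_ve_{v'}^\top)_j\otimes(e_{v'}e_v^\top)_{j'}\otimes M_{vv'}^{ij}\big(M_{vv'}^{i'j'}\big)^\top .
\]
Each block row and block column of this matrix contains at most one nonzero block. Its norm is therefore at most $1/n$.

It follows that $\E\|\sum_uK_uK_u^\top\|\lesssim\sqrt n$. The same argument applies to $\sum_uK_u^\top K_u$. Now \eqref{eq:kik} gives the bound $n^{1/8}\cdot n^{1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tensor}}

Call the coordinates of $x$ and $y$ \emph{inputs}, and those of $o$ \emph{outputs}. Put $a=a_L+a_R$. Split $T$ according to which coordinates lie in the clique. Call these coordinates \emph{planted} and give them weight $1/2$. Call the others \emph{free} and give them weight $1$.

The piece in which all coordinates are planted is $T_0$. So it suffices to bound a piece $T_1$ with at least one free coordinate. In $T_1$, the sign between two planted coordinates is $1$, and all other signs are independent and uniform.

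\paragraph{Reduction to shapes} For unit vectors $f$ and $g$,
\[
\|T_1(f,g,\cdot)\|^2=\sum_{x,x',y,y'}f_xf_{x'}g_yg_{y'}\sum_oT_1(x,y,o)T_1(x',y',o).
\]
Split this sum according to the set of inputs on which $(x,y)$ and $(x',y')$ agree, and fix the common values. Signs between a fixed input and an output, or between two fixed inputs, are squared and disappear. Signs between a fixed input and a remaining input can be absorbed into the corresponding restrictions $\tilde f,\tilde g$ of $f,g$.

What is left is $\la\tilde f\otimes\tilde g,F(\tilde f\otimes\tilde g)\ra$. Here $F$ involves only the remaining inputs and does not depend on the fixed values. It has rows $(x,y')$ and columns $(x',y)$, and it vanishes unless the row and column differ in every coordinate. The products $\|\tilde f\|^2\|\tilde g\|^2$ sum to at most one over the fixed values. So it suffices to prove
\begin{equation}\label{eq:goal}
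\E\,h(F)\lesssim n^{s/2-1/8}.
\end{equation}

For each remaining input, choose a uniformly random subset of its range. Keep only the entries of $F$ whose row indices lie in these subsets and whose column indices lie outside. Then $F$ is a constant times the average of the resulting matrices. By convexity, we may replace $F$ by one of them. Now $F$ is the matrix of a shape. Each remaining input gives a row node and a column node, and each output gives a middle node.

\paragraph{Counting} Let $a_1$ and $a_0$ count the free and planted remaining inputs. Let $b_1$ and $b_0$ count the free and planted outputs. We bound $\varphi$ in three cases.
\begin{enumerate}
\item If $a_1=a_0=0$, then $\varphi\le2a_O\le s-1$.
\item If $a_1=0<a_0$, the isolated middle nodes are the planted outputs. So $\varphi$ equals $a_0+a_O$ minus the least weight of a separator. If $a_0<a$, this is at most $s-1$. If $a_0=a$, then $b_1\ge1$, every separator is nonempty, and $\varphi\le s-1/2$.
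\item If $a_1>0$, no middle node is isolated. Consider a separator $Z$.
\begin{enumerate}
\item Suppose $Z$ contains all outputs. Then the nodes of $(x,y)$ outside $Z$ span no edge. So they all belong to $x$, or all belong to $y$, or are all planted. The same holds for $(x',y')$. The weight outside $Z$ is at most $2\max(a_L,a_R)\le s-2$.
\item Suppose $Z$ misses a planted output. Then it contains all free row nodes or all free column nodes. The weight outside $Z$ is at most $a_1+a_0+b_1+b_0/2\le s-1/2$.
\item Suppose $Z$ misses a free output. Then it contains all row nodes or all column nodes. The weight outside $Z$ is at most $a_1+a_0/2+b_1+b_0/2$.
\end{enumerate}
\end{enumerate}
Thus $\varphi\le s-1/2$ unless $a_1=a$ and $b_1=a_O$. Outside this one case, Lemma~\ref{lem:shape} gives \eqref{eq:goal}.

\paragraph{The remaining case} Now all coordinates are free and no input is fixed. Let $u$ range over the values of the first output. Then $F=\sum_uD_uMD_u$, where $M$ is the matrix of the shape with that output deleted, and $D_u$ is the tensor product of $\diag\sigma(\cdot,u)$ over all inputs. The $D_u$ are independent of each other and of $M$.

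Cases 3(a) and 3(c) give $\varphi\le s-1$ for $M$. Fixing the row and column index of one input sets the weights of two nodes to zero. The same two cases then give $\varphi\le s-2$ for each such block of $M$. There are polynomially many blocks, so the moment bound of Lemma~\ref{lem:shape} controls their maximum. Hence
\[
\Lambda=\max\Big\{\|M\|,\ \sqrt n\max_{\text{blocks}}\|M_{vv'}\|\Big\}\qquad\text{satisfies}\qquad\E\Lambda\lesssim n^{(s-1)/2}.
\]
Condition on $M$ and apply Lemma~\ref{lem:product} to $M/\Lambda$, using the first coordinates of $x$ and $y$. We obtain $\E\,h(F)\lesssim n^{(s-1)/2+3/8}$, which is \eqref{eq:goal}. \qed

\section{Proofs for the Explicit Threshold}\label{app:explicit}

\subsection{Hardness}

\begin{lemma}\label{lem:example}
Suppose $u\ge2$ and $(u-1)(v-1)=vm/r$. Then the form \eqref{eq:example} satisfies $Q_z(X)\ge\|X\|_F^2$ for $\rank X\le m+r$. It also satisfies $Q_z(X)\le(u+vj/r)\|X\|_F^2$ for $\rank X\le j$.
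\end{lemma}

\begin{proof}
The upper bound follows from $(\tr X)^2\le j\|X\|_F^2$.

For the lower bound, let $P=\sqrt r\,X_z^\star$, which is a projector of rank $r$. Put $\alpha=\la P,X\ra$, $\beta=\la I-P,X\ra$, $s=m/r$ and $w=1/(u-1)\le1$. Von Neumann's trace inequality gives
\[
|\alpha-w\beta|=|\la P-w(I-P),X\ra|\le\sqrt{r(1+sw^2)}\,\|X\|_F .
\]
Since $(1+w)\alpha=(\alpha-w\beta)+w\tr X$, Cauchy--Schwarz yields
\[
(1+w)^2\alpha^2\le\Big[w(1+sw^2)+\frac{w^2}{v}\Big]\Big[(u-1)r\|X\|_F^2+v(\tr X)^2\Big].
\]
The hypothesis says that $1/v=1-sw$, so the first bracket equals $w(1+w)$. As $(1+w)/w=u$, we get $u\alpha^2\le(u-1)r\|X\|_F^2+v(\tr X)^2$. This is the claim.
\end{proof}

\begin{proof}[Proof of the hardness claims in Theorem~\ref{thm:explicit}]
Taking $u=1+2m/r$ and $v=2$ gives \eqref{eq:two} with $\kappa=1+4m/r$.

Taking instead $m=r$, $u=2+\sqrt2$ and $v=u/2$ gives the constants $1$ and $4+2\sqrt2$ at rank $2r$. After scaling, this is
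\[
\delta_{2r}\le\frac{3+2\sqrt2}{5+2\sqrt2}=\frac{7+4\sqrt2}{17}.
\]

In either case, the reduction of Section~\ref{sec:hard}, followed by a rescaling, produces instances with any slightly larger constant and with noise at most $\eta$. Suppose $\|\hat X\|_F=1$ and $\la\hat X,X_z^\star\ra\ge\epsilon$. Then one of the submatrices $W$ in the tuple $\hat X_{\bullet\bullet}$ has $z^\top Wz\ge\epsilon/\sqrt r$. Inequality \eqref{eq:round} and Theorem~\ref{thm:hidden} finish the proof.
\end{proof}

\subsection{Landscape}

For a matrix $H$, let $h$ be the sum of its $r$ largest singular values, and let $\nu$ be the sum of the others.

\begin{lemma}\label{lem:nsp}
Assume \eqref{eq:two} with $\kappa<1+4m/r$. There are $\rho<1$ and $C_0$, depending only on $r,m,\kappa$, such that $h\le\rho\nu+C_0\|\cA(H)\|$ for all $H$.
\end{lemma}

\begin{proof}
Choose $\rho\in(0,1)$ with $c:=1-(\kappa-1)r/(4\rho^2m)>0$. We may assume $h>\rho\nu$. Put $t=h/(\rho m)$, so that $\nu<mt$.

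Let $l<m$ be the number of singular values beyond the first $r$ that exceed $t$. Let $H_1$ be the best approximation of $H$ of rank $r+l$. The remaining singular values lie in the polytope
\[
\Big\{y:\ 0\le y_i\le t,\ \sum_iy_i\le(m-l)t\Big\},
\]
whose vertices have entries in $\{0,t\}$. Hence $H-H_1=\E Y$ for a random matrix $Y$, orthogonal to $H_1$, with
\[
\rank Y\le m-l,\qquad\|Y\|_F^2\le mt^2\le\frac{r}{\rho^2m}\|H_1\|_F^2 .
\]
Apply the lower bound in \eqref{eq:two} to $H_1+Y/2$, and the upper bound to $Y$:
\[
\|H_1\|_F^2+\tfrac14\E\|Y\|_F^2\le\E\|\cA(H_1+Y/2)\|^2\le\la\cA(H_1),\cA(H)\ra+\tfrac\kappa4\E\|Y\|_F^2 .
\]
Since $\rank H_1\le2m$, we have $\|\cA(H_1)\|\le\sqrt{2\kappa}\|H_1\|_F$. Therefore $c\|H_1\|_F\le\sqrt{2\kappa}\|\cA(H)\|$. Finally, $h\le\sqrt r\|H_1\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, part 1]
Let $X=UV^\top$, $H=X-X^\star$ and $G=\cA^*(\cA(X)-b)$. The first order conditions are $GV=-\lambda U$ and $G^\top U=-\lambda V$. They imply $U^\top U=V^\top V$ and $\la G,X\ra=-\lambda\|X\|_*$.

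Let $w$ be a bottom unit eigenvector of $U^\top U$. Then $\|Uw\|^2=\|Vw\|^2=\sigma_p(X)$, the $p$-th singular value of $X$. Let $x,y$ be unit vectors with $x^\top Gy=-\|G\|$. The second order condition in the direction $(xw^\top,yw^\top)$ reads
\[
0\le\big\|\cA\big(x(Vw)^\top+(Uw)y^\top\big)\big\|^2-2\|G\|+2\lambda .
\]
Hence $\|G\|\le\lambda+2\kappa\sigma_p(X)$.

Weyl's inequality gives $\sigma_p(X)\le(h+\nu)/(p-r)$. Mirsky's inequality gives $\|X\|_*\ge\|X^\star\|_*-h+\nu$. Also $\|X^\star\|_*\le\sqrt r$. Writing $e=\|\cA(H)\|$ and $\zeta=2\kappa\sqrt r/(p-r)$, we obtain
\[
e^2-\eta e\le\la G,H\ra\le-\lambda\|X\|_*+\|G\|\,\|X^\star\|_*\le\lambda(h-\nu)+\zeta(h+\nu).
\]
If $p\ge C/\lambda$ with $C$ large, then $\zeta\le\lambda(1-\rho)/4$. Lemma~\ref{lem:nsp} and $\eta\le\lambda$ now give
\[
e^2+\tfrac12\lambda(1-\rho)\nu\le(1+2C_0)\lambda e .
\]
Thus $e=O(\lambda)$ and $\nu=O(\lambda)$. Lemma~\ref{lem:nsp} then gives $h=O(\lambda)$, and $\|H\|_F\le h+\nu=O(\lambda)$.
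\end{proof}

\end{document}
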